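# Quickest Change Detection with an Energy Harvesting Sensor When the Change Also Affects the Harvest

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUSUM test powered by harvested energy is frozen whenever the battery is flat. If the event to be detected also disturbs the harvester, the test may never raise an alarm. We ask what delay can be guaranteed when the harvest after the change is arbitrary, and may even be chosen by an adversary who watches the samples. We determine the minimax delay up to an additive constant, and attain it with a recursive test that treats outages as evidence.

Let $I$ be the Kullback–Leibler information of a sample, $E_s$ its energy cost, $H$ the pre-change harvest with mean $\bar H$, and $J=-\log E e^{-IH/E_s}$. For a harvest of finite variance and a mean time to false alarm $\gamma$, the minimax delay under Lorden's criterion is $(\log\gamma)/R+O(1)$. Here $R=J$ if $\bar H<E_s$, $R=\min\{I,J+I/2\}$ if $\bar H=E_s$, and $R=I$ if $\bar H>E_s$. When $\bar H=E_s$ and $2J<I$, the criteria of Lorden and Pollak differ at first order, and no Lorden-optimal detector has an asymptotically exponential run length. For a finite battery we also solve the problem over all energy management policies.

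## I. Introduction

Sequential change detection seeks to announce a change in the distribution of a data stream quickly while keeping false alarms rare. The standard tool is the CUSUM test [2], and the standard measures of delay are those of Lorden [3] and Pollak [4]. Dey [1] studied this test for a sensor that samples whenever its battery holds enough harvested energy and otherwise leaves its statistic unchanged. He treated the detection delay and the asymptotic exponentiality of the run length separately for $\bar H\ge E_s$ and $\bar H<E_s$. In that model the harvest is unaffected by the change. Yet smoke darkens a solar cell, structural damage detunes a vibration harvester, and an intruder can cover a panel. If the harvest stops, the frozen test has infinite delay.

In this paper we place no restriction on the harvest after the change. An adversary who withholds energy denies samples to the detector, but the resulting outages are themselves informative. We find the value of this conflict. With the battery model of [1] and a harvest of finite variance, the minimax delay is $(\log\gamma)/R+O(1)$, with $R$ as follows.

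| Criterion | $\bar H<E_s$ | $\bar H=E_s$ | $\bar H>E_s$ |
|---|---|---|---|
| Lorden | $J$ | $\min\{I,\,J+I/2\}$ | $I$ |
| Pollak | $J$ | $I$ | $I$ |

The first row comes from a single formula that needs no moment condition on the harvest (Theorem 1). The second row is Theorem 2. The boundary $\bar H=E_s$ is a regime of its own. There asymptotic exponentiality can be incompatible with optimality (Theorem 3), and protection against the adversary can cost a constant factor in the ordinary delay (Theorem 4). Off the boundary, this protection costs only a bounded increase of the CUSUM threshold. Theorem 5 treats finite batteries.

Earlier work on energy harvesting sensors [1], [5], [6] keeps the harvest law fixed across the change. The closest model we know is that of Krishna Chaythanya et al. [7], where the loss probability of a link moves from one specified value to another at the change, and first-order optimality is proved. Robust detection through least favourable distributions is developed in [8], [9], and adversarially chosen post-change laws are studied in [10]. Those models have no battery linking the adversary's actions to the number of samples. A statistic that rises during skipped slots appears in the DE-CuSum algorithm [11], where the rise serves to time the next sample. The quantity $J/I$ is the effective capacity of the harvest in the sense of Wu and Negi [12]. To our knowledge, the problem posed here has not been treated before, even at first order.

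## II. Sequential Change Detection with an Unreliable Harvest

### A. Model and criteria

We measure energy in units of $E_s$, so that $E_s=1$. The battery starts at $B_1=0$ and, as in [1], evolves by
$$\xi_k=1_{(B_k>1)},\qquad B_{k+1}=B_k-\xi_k+H_k. \tag{1}$$
The sample $X_k$ is observed if $\xi_k=1$. Otherwise slot $k$ is an *outage*. Let $\mathcal F_k$ be generated by the harvests and observed samples of slots $1,\dots,k$, together with any independent randomization. Note that $\xi_{k+1}$ is $\mathcal F_k$-measurable. A *detector* is a stopping time $T\ge1$. An alarm needs no stored energy, as when the detector sits at a receiver that notices missing reports.

Under the no-change law $P_\infty$, the $X_k$ are i.i.d. with density $f_0$. The $H_k\ge 0$ are i.i.d. copies of $H$, independent of the $X_k$. We assume that $H$ is not constant and that $P(H<1)>0$. The post-change density $f_1$ is mutually absolutely continuous with $f_0$. With $Z_k=\log (f_1/f_0)(X_k)$ and $E_1$ denoting expectation under $f_1$, we assume $I=E_1Z_1>0$ and $E_1Z_1^2<\infty$.

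Suppose the change occurs after slot $\nu$. For $k>\nu$, the sample $X_k$ has density $f_1$ and is independent of the past, while $H_k\ge0$ has an *arbitrary* conditional law given the past and $X_k$. A choice $g$ of these conditional laws is a *scenario*, with probability measure $P^g_\nu$. Define
$$D_L(T)=\sup_{\nu,g}\ \operatorname{ess\,sup}E^g_\nu[(T-\nu)^+\mid\mathcal F_\nu],\qquad D_P(T)=\sup_{\nu,g}E^g_\nu[T-\nu\mid T>\nu].$$
Let $D_0(T)$ be Lorden's delay for the single scenario in which the harvest is unchanged. Both $D_P$ and $D_0$ are at most $D_L$. Let $d_L(\gamma)$ and $d_P(\gamma)$ be the infima of $D_L$ and $D_P$ subject to $E_\infty T\ge\gamma$.

Throughout, $K$ and $c$ are positive constants that depend only on the model and may change from line to line. We write $a\asymp b$ if $cb\le a\le Kb$.

One scenario plays a special role. Put
$$J=-\log Ee^{-IH},$$
so that $0<J<I\bar H$ by Jensen's inequality. Under $P^*_\nu$ the post-change harvests are i.i.d., independent of the samples, with density $e^{J-IH}$ relative to their pre-change law. The log-likelihood ratio of $P^*_\nu$ to $P_\infty$ on $\mathcal F_n$ is $\Lambda_n-\Lambda_\nu$, where $\Lambda_n=\sum_{k\le n}(\xi_kZ_k+J-IH_k)$. By (1),
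$$\Lambda_n-\Lambda_\nu=\sum_{k=\nu+1}^n[\xi_k(Z_k-I)+J]+I(B_{\nu+1}-B_{n+1}). \tag{2}$$
After the change, each term of the sum has conditional mean $J$ in *every* scenario. This observation underlies the test below.

### B. A CUSUM test that counts outages

Let $\theta=J$ if $J<I$, and $\theta=I/2$ otherwise. Put $\kappa=\theta/I<1$. Starting from $W_0=V_0=0$, define
$$W_k=(W_{k-1}+\xi_kZ_k)^+,\qquad
V_k=\begin{cases}V_{k-1}+Z_k-I+\theta,&\xi_k=1,\\ \max\{V_{k-1},\kappa W_{k-1}\}+\theta,&\xi_k=0,\end{cases}$$
$$T(h,d)=\inf\{k\ge1: W_k\ge h\ \text{ or }\ V_k\ge\theta d\}.$$
The statistic $W_k$ is the frozen CUSUM of [1]. The statistic $V_k$ rises during outages, and at each outage it may inherit a fraction of the evidence held by $W$. The test uses only the samples and the outage pattern. Our lower bounds on delay will also cover detectors that see every harvest value.

### C. Two facts about random walks

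**Lemma 1.** *Let $Y_i$ be i.i.d. with $P(Y_1<0)>0$. For $b\ge0$ let $\sigma(b)=\inf\{n\ge1:b+Y_1+\dots+Y_n\le0\}$. Then, for all $x>0$,*
$$E[\sigma(b)\wedge x]\le K(1+b)\,E[\sigma(0)\wedge x].$$

*Proof.* Choose $\delta>0$ with $q=P(Y_1\le-\delta)>0$. Build the walk from i.i.d. pieces, each run until its first weak descending ladder epoch. Pieces following an infinite piece are unused. Each piece descends by at least $\delta$ with probability at least $q$. So the number of pieces needed to see $\lfloor b/\delta\rfloor+1$ such descents has mean at most $(1+b/\delta)/q$. Their total length bounds $\sigma(b)$. Apply Wald's identity to the lengths truncated at $x$. ∎

From now on $\sigma(b)$ refers to $Y_i=H_i-1$ under $P_\infty$. Write $S_n=H_1+\dots+H_n$ and
$$\mu(x)=E[\sigma(0)\wedge x].$$
The function $\mu$ is increasing and concave, so $\mu(cx)\asymp\mu(x)$. We use three classical facts [13, XII.2, XII.7, XVIII.5]. The weak descending ladder epoch has finite mean under negative drift. It is infinite with positive probability under positive drift. Its tail is asymptotic to a constant times $n^{-1/2}$ under zero drift and finite positive variance. Hence, for $x\ge1$,
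$$\mu(x)\asymp\begin{cases}1,&\bar H<1,\\ \sqrt x,&\bar H=1,\ EH^2<\infty,\\ x,&\bar H>1.\end{cases}\tag{3}$$

Let $1=t_1<t_2<\cdots$ be the outage slots, with $t_j=\infty$ if there are fewer than $j$. Let $O_n$ be the number of outages up to slot $n$. Put $\sigma_j=t_{j+1}-t_j$ if $t_j<\infty$, and $\sigma_j=0$ otherwise. By (1), the conditional law of $\sigma_j$ given $\mathcal F_{t_j-1}$ is that of $\sigma(B_{t_j})$, where $B_{t_j}\le1$. Lemma 1 therefore gives, on $\{t_j<\infty\}$,
$$\mu(x)\le E_\infty[\sigma_j\wedge x\mid\mathcal F_{t_j-1}]\le K\mu(x). \tag{4}$$

For every $j\le n$ we have $O_n\ge j-S_j$ and $B_{n+1}\ge S_n-S_{n-j}-j$. If $\bar H=1$ and $EH^2<\infty$, apply Lemma 1 and Markov's inequality to the walks with steps $\pm(H_i-1)$. This yields
$$P_\infty(O_n\le x)+P_\infty(B_{n+1}\le x)\le K(1+x)/\sqrt n. \tag{5}$$

The second fact is a version of Lorden's overshoot bound [14] for adaptively chosen increments.

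**Lemma 2.** *Let $(U_n)$ be adapted. Suppose that, given the past, each increment has one of finitely many laws of the form $\alpha+\beta(Z-I)$, where $\alpha>0$, $\beta\ge0$ and $Z$ is distributed as $Z_1$ under $f_1$.*

*(i) For every $\psi\ge0$, $\;E\sum_n\psi(U_n)\le K\sum_{j\in\mathbb Z}\sup_{[j,j+1)}\psi$.*

*(ii) If $U_0=0$ and $\alpha=1$ for all these laws, then $\tau=\inf\{n:U_n\ge d\}$ satisfies $E\tau\le d+K$ for all $d>0$.*

*Proof.* Since $E_1e^{-Z}=1$ and each law has positive mean, there are $\lambda>0$ and $r<1$ such that the conditional mean of $e^{-\lambda(U_{n+1}-U_n)}$ is at most $r$. After the first entry into $[j,j+1)$, the probability of being there $n$ steps later is thus at most $e^\lambda r^n$. Summing proves (i).

For (ii), let $\bar y=1+\beta_{\max}(Z-I)^+$, which dominates every increment. Put $\psi(u)=1_{(u<d)}E(\bar y-d+u)^+$. Then
$$E[\tau\wedge n]=EU_{\tau\wedge n}\le d+E\sum_k\psi(U_k).$$
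The last term is bounded uniformly in $d$ by (i), because $E\bar y^2<\infty$. ∎

## III. Performance Analysis of the Proposed Test

### A. Average detection delay

**Proposition 1.** *If $0<h\le Id$, then for every scenario $g$ and all $s\ge\nu$,*
$$E^g_\nu[(T(h,d)-s)^+\mid\mathcal F_s]\le d+K.$$

*Proof.* Let $t$ be the first outage after slot $s$, possibly infinite. Define $U_n=\sum_{k=s+1}^ny_k$, where
$$y_k=Z_k/I\quad(s<k<t),\qquad y_k=1+\xi_k(Z_k-I)/\theta\quad(k\ge t).$$
For $n<t$ we have $W_n\ge IU_n$. At slot $t$ we have $V_t\ge\kappa W_{t-1}+\theta\ge\theta U_t$. Afterwards $V_k\ge V_{k-1}+\theta y_k$. So the test has stopped by the time $U_n\ge d$. The form of $y_k$ is determined by $\mathcal F_{k-1}$, and each form has mean one. Lemma 2(ii) applies. ∎

### B. First passage time to a false alarm

Under $P_\infty$, the log-likelihood ratios $\tilde Z_1,\tilde Z_2,\dots$ of the successive observed samples are i.i.d. and independent of the harvest. Let $n_j$ be the number of samples taken before $t_j$, and put
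$$\zeta_j=\sup_{m\ge0}\sum_{i=1}^m(\tilde Z_{n_j+i}-I+\theta),\qquad A_j=\{t_j<\infty,\ V_{t_j}+\zeta_j\ge\theta d\}.$$
If $A_j$ fails, then $V_k<\theta d$ for $t_j\le k<t_{j+1}$. The event $A_j$ depends only on the sequence $(\tilde Z_i)$ and the harvests before slot $t_j$.

**Lemma 3.** $P_\infty(A_1\cup\dots\cup A_m)\le Kme^{-\theta d}$.

*Proof.* For $k\ge t_l$ let
$$V^l_k=\kappa W_{t_l-1}+\sum_{i=t_l}^k[\xi_i(Z_i-I)+\theta].$$
Unrolling the recursion gives $V_{t_j}=\max_{l\le j}V^l_{t_j}$. It therefore suffices to show, for each $l$, that
$$\sum_{j\ge l}P_\infty(t_j<\infty,\ V^l_{t_j}+\zeta_j\ge\theta d)\le Ke^{-\theta d}. \tag{6}$$

Let $\phi(y)=P_\infty(\zeta_1\ge y)$. Condition on $\mathcal F_{t-1}$ and $t_l=t$. The sum in (6) becomes
$$\sum_{s\ge t}E_\infty[(1-\xi_s)\,\phi(\theta d-V^l_s)\mid\mathcal F_{t-1}].$$
The $s$th integrand is $\mathcal F_{s-1}$-measurable. On $\{\xi_s=0\}$ we have $B_s\le1$, so (2) and $J\ge\theta$ give
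$$\Lambda_{s-1}-\Lambda_{t-1}\ge V^l_s-\kappa W_{t-1}-\theta-I.$$
Changing measure to $P^*_{t-1}$ bounds the sum by
$$Ke^{\kappa W_{t-1}-\theta d}\,E^*_{t-1}\Big[\sum_{s\ge t}\psi(V^l_s)\,\Big|\,\mathcal F_{t-1}\Big],\qquad \psi(v)=e^{\theta d-v}\phi(\theta d-v).$$

Since $\phi$ is nonincreasing, $\sup_{[j,j+1)}\psi\le e^2\int_{j+1}^{j+2}\psi$. Moreover,
$$\int\psi=E_\infty e^{\zeta_1}\le\sum_{m\ge0}e^{-(I-\theta)m}<\infty.$$
By Lemma 2(i), the conditional expectation above is at most $K$.

Finally, given the harvests, $W_{t_l-1}$ is the CUSUM of a fixed number of pre-change samples. By time reversal and Ville's inequality it exceeds $x$ with probability at most $e^{-x}$. Hence $E_\infty[e^{\kappa W_{t_l-1}};t_l<\infty]\le1/(1-\kappa)$, which proves (6). ∎

A union bound over starting points shows that $W$ reaches $h$ within $n$ samples with probability at most $ne^{-h}$. With Lemma 3 this gives, for all integers $m,n\ge1$,
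$$P_\infty(T(h,d)\le n)\le ne^{-h}+Kme^{-\theta d}+P_\infty(O_n>m). \tag{7}$$
The last term vanishes when $m=n$. The mean run length needs a finer argument, because rare long intervals between outages can dominate it.

**Proposition 2.** *For all sufficiently large $h$ and $d$,*
$$E_\infty T(h,d)\ge c\min\{e^h,\ e^{\theta d}\mu(e^h)\}.$$

*Proof.* Let $x=e^h/8$. Let $A_0$ be the event that $W$ reaches $h$ within its first $\lfloor2x\rfloor$ samples, so that $P_\infty(A_0)\le1/4$. Put
$$G_j=\{t_j-1<x\}\setminus(A_0\cup\dots\cup A_j).$$
These events decrease in $j$. On $G_j$ there is no alarm in any slot $k$ with $k<t_{j+1}$ and $k\le2x$. Considering the last $j$ for which $G_j$ holds, we obtain
$$T(h,d)\ge\sum_j1_{G_j}(\sigma_j\wedge x).$$
The event $G_j$ depends only on $(\tilde Z_i)$ and the harvests before $t_j$. Given these, $\sigma_j$ still has the law of $\sigma(B_{t_j})$. Therefore $E_\infty T(h,d)\ge\mu(x)\sum_jP_\infty(G_j)$.

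If $t_j-1\ge x$, then $\sum_{i<j}(\sigma_i\wedge x)\ge x$. By (4), this has probability at most $K(j-1)\mu(x)/x$. Together with Lemma 3, it follows that $P_\infty(G_j)\ge1/4$ for all $j\le\lceil c\min\{e^{\theta d},x/\mu(x)\}\rceil$. Summing over these $j$ proves the claim. ∎

## IV. Performance Limits for All Detectors

### A. A change of measure bound

Information bounds in the style of Lai [15] give the leading term of the delay. To lose only a constant, we average over change points with Shiryaev–Roberts weights, in the spirit of [4], and allow the weights to depend on the past.

**Lemma 4.** *Let $e^{L_n}$ be a positive $P_\infty$-martingale for a filtration $(\mathcal G_n)$. Let $Q_\nu$ have density $e^{L_n-L_\nu}$ on $\mathcal G_n$, $n\ge\nu$, with the increments of $L$ integrable under it. Suppose that*
$$E_\infty[e^{(L_{\nu+n}-L_\nu)/2}\mid\mathcal G_\nu]\le a_n\ \text{ for all }\nu,\qquad A=\sum_{n\ge0}a_n<\infty.$$
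*Let $T$ be a bounded stopping time, and let $w_\nu$ be the indicator of a $\mathcal G_\nu$-measurable subset of $\{T>\nu\}$. Put $m=E_\infty\sum_\nu w_\nu$ and $p=P_\infty(\sum_\nu w_\nu>0)$. If $m>0$, then*
$$\log\frac mp\le\frac1m\sum_\nu E_{Q_\nu}[w_\nu(L_T-L_\nu)]+2\log(2A).$$

*Proof.* Define a probability $Q$ on pairs (change point, path) by $E_Q[\chi_\nu]=m^{-1}\sum_\nu E_{Q_\nu}[w_\nu\chi_\nu]$. Let $R=\sum_jw_je^{L_T-L_j}$. On $\mathcal G_T$, the path marginal of $Q$ has density $R/m$. Hence $E_Q[1/R]=p/m$, and Jensen's inequality gives $E_Q\log R\ge\log(m/p)$. On the other hand,
$$\log R\le L_T-L_\nu+2\log\sum_jw_je^{(L_\nu-L_j)/2}.$$
For $j\ge\nu$,
$$E_{Q_\nu}[e^{(L_\nu-L_j)/2}\mid\mathcal G_\nu]=E_\infty[e^{(L_j-L_\nu)/2}\mid\mathcal G_\nu]\le a_{j-\nu}.$$
So these terms have total $Q$-mean at most $A$. The terms with $j<\nu$ have total $Q$-mean at most
$$\frac1m\sum_j\sum_{\nu>j}E_\infty[w_je^{(L_\nu-L_j)/2}]\le A.$$
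A second application of Jensen's inequality completes the proof. ∎

Replacing $T$ by $T\wedge n$ increases none of our delays. By monotone convergence, we may therefore assume that $T$ is bounded when applying the lemma.

**Proposition 3.** *Every detector satisfies*
$$E_\infty T\le Ke^{ID_P},\qquad E_\infty O_T\le Ke^{JD_L},\qquad E_\infty T\le K\min\{e^{ID_0},\ e^{JD_L}\mu(e^{ID_0})\}. \tag{8}$$

*Proof.* First enlarge the filtration to include the unobserved samples, and take $L_n=\sum_{k\le n}Z_k$. Then $Q_\nu$ is the scenario with unchanged harvest, and we may take $a_n=(\int\sqrt{f_0f_1})^n$. Wald's identity gives
$$E_{Q_\nu}[w_\nu(L_T-L_\nu)]=I\,E_{Q_\nu}[w_\nu(T-\nu)].$$
The choice $w_\nu=1_{(T>\nu)}$ proves the first inequality. For $G\in\mathcal F_t$, the choice $w_\nu=1_G1_{(t\le\nu<T)}$ has $p\le P_\infty(G)$. Since $G$ is arbitrary,
$$E_\infty[(T-t)^+\mid\mathcal F_t]\le Ke^{ID_0}\quad\text{for all }t. \tag{9}$$

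Next take $L=\Lambda$ on $(\mathcal F_n)$. We may use $a_n=(Ee^{(J-IH)/2})^n$, which is summable because $H$ is not constant. By (2) and $B_{T+1}\ge0$,
$$E^*_\nu[w_\nu(\Lambda_T-\Lambda_\nu)]\le E^*_\nu\big[w_\nu\{J(T-\nu)+IB_{\nu+1}\}\big]. \tag{10}$$
Choose $w_\nu=(1-\xi_{\nu+1})1_{(T>\nu)}$. Then $m=E_\infty O_T$, and $B_{\nu+1}\le1$ whenever $w_\nu=1$. This proves the second inequality.

For the third, let $M=\lceil e^{ID_0}\rceil$ and split the run at the outages:
$$T=\sum_j1_{(t_j\le T)}\min\{\sigma_j,T-t_j+1\}\le\sum_j1_{(t_j\le T)}\Big[\sigma_j\wedge M+1_{(\sigma_j>M)}(T-t_j+1-M)^+\Big].$$
The event $\{t_j\le T\}$ is known at time $t_j-1$, and $\{\sigma_j>M\}$ is known at time $t_j-1+M$. By (9) and (4), the bracket has conditional mean at most $K\mu(M)$ given $\mathcal F_{t_j-1}$. Thus $E_\infty T\le K\mu(M)E_\infty O_T$. Combine this with the second inequality, and with (9) at $t=0$. ∎

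### B. Minimax delay under Lorden's criterion

The upper and lower bounds now match.

**Theorem 1.** *Let $\Phi(d)=\min\{e^{Id},\ e^{Jd}\mu(e^{Id})\}$. With no moment assumption on $H$,*
$$d_L(\gamma)=\Phi^{-1}(\gamma)+O(1)\qquad(\gamma\to\infty),$$
*and this is attained by $T(Id,d)$ with $d=\Phi^{-1}(\gamma)+K$. In particular, $d_L(\gamma)=(\log\gamma)/R+O(1)$, where*
$$R=\begin{cases}J,&\bar H<1,\\ \min\{I,\ J+I/2\},&\bar H=1,\ EH^2<\infty,\\ I,&\bar H>1.\end{cases}$$

*Proof.* By (8), every detector has $E_\infty T\le K\Phi(D_L(T))$. By Propositions 1 and 2, the test $T(Id,d)$ has $D_L\le d+K$ and mean run length at least $c\Phi(d)$. The latter is immediate if $J<I$. If $J\ge I$, then $\bar H>1$, and by (3) both $\Phi(d)$ and the bound of Proposition 2 are of order $e^{Id}$.

Since $\Phi(d+s)\ge e^{s\min\{I,J\}}\Phi(d)$ for $s\ge0$, constant factors in $\gamma$ shift $\Phi^{-1}(\gamma)$ by bounded amounts. The three cases follow from (3). ∎

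*Remark.* When $\bar H\ne1$, Proposition 2 and (3) allow the smaller threshold $h=\log\gamma+K$. The resulting minimax test never stops later than the frozen CUSUM with that threshold, whatever the harvest does.

### C. Minimax delay under Pollak's criterion

Assume $EH^2<\infty$. We treat the three regimes in turn.

*The case $\bar H>1$.* Theorem 1 and the first inequality in (8) give $d_P(\gamma)=(\log\gamma)/I+O(1)$.

*The case $\bar H<1$.* From (1),
$$E_\infty[B_{k+1}^2-B_k^2\mid\mathcal F_{k-1}]\le K-2(1-\bar H)B_k.$$
Summing up to a bounded $T$ gives $E_\infty\sum_{k\le T}B_k\le KE_\infty T$. Lemma 4 and (10), with $w_\nu=1_{(T>\nu)}$, then give $\log E_\infty T\le JD_P+K$. Theorem 1 supplies a matching test.

*The case $\bar H=1$.* Here $\theta=J<I$. In view of (8), we need a detector with $D_P\le d+K$ and mean run length at least $ce^{Id}$. The battery is rarely low at late times, so the outage threshold can be raised after an initial period. Put
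$$n_0=\lceil d^4\rceil,\quad n_1=\lfloor ce^{Id}\rfloor,\quad T_1=T(Id,d),\quad T_2=T(Id,Id/J).$$
Let $T=\min\{T_1,T_2,n_1\}$ if $T_1\le2n_0$, and $T=\min\{T_2,n_1\}$ otherwise. This is a stopping time. By (7), for small $c$ and large $d$,
$$P_\infty(T<n_1)\le Kn_0e^{-Jd}+Kn_1e^{-Id}\le\tfrac12. \tag{11}$$
Hence $E_\infty T\ge n_1/2$. By Proposition 1, the conditional mean of $(T_2-s)^+$ at any post-change time $s$ is at most $Kd$.

Suppose first that $\nu\le n_0$. On $\{T>\nu\}$,
$$T-\nu\le T_1-\nu+1_{(T_1>2n_0)}(T_2-2n_0)^+.$$
By Proposition 1 and Markov's inequality, the conditional delay is at most $d+K+Kd^2/n_0$.

Now suppose that $n_0<\nu<n_1$. By (5) and (11),
$$P_\infty(B_{\nu+1}\le2d+2\mid T>\nu)\le K/d,$$
so this event contributes at most $K$ to the delay. On its complement, the next $s=\lceil2d\rceil$ slots are sampled in every scenario. Let $\tau$ be the first $n$ with $Z_{\nu+1}+\dots+Z_{\nu+n}\ge Id$. Then
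$$T-\nu\le\tau+1_{(\tau>s)}(T_2-\nu-s)^+.$$
Lemma 2 bounds the mean of $\tau$ by $d+K$, and Chebyshev's inequality bounds the probability of $\{\tau>s\}$ by $K/d$. So the delay is again at most $d+K$.

We have proved the following.

**Theorem 2.** *Let $EH^2<\infty$. Then*
$$d_P(\gamma)=\begin{cases}(\log\gamma)/J+O(1),&\bar H<1,\\ (\log\gamma)/I+O(1),&\bar H\ge1.\end{cases}$$
*Thus $d_L(\gamma)/d_P(\gamma)$ has a limit greater than one exactly when $\bar H=1$ and $2J<I$.*

## V. Performance Analysis when $\bar H=E_s$

In this section $\bar H=1$ and $EH^2<\infty$. Outages then never cease, but they have density zero. We need one more bound on their number. If the last outage among the first $n$ slots is slot $j+1$, then at least $S_j-1$ samples precede it. Therefore, from any initial charge,
$$O_n\le2+\max_{0\le j\le n}(j-S_j). \tag{12}$$

### A. Distribution of the first passage time to a false alarm

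Let $D_L(T)\le d$. By (5) and (8), for $x\ge1$,
$$P_\infty(T>n)\le P_\infty(O_n\le x)+\frac{E_\infty O_T}{x}\le\frac{Kx}{\sqrt n}+\frac{Ke^{Jd}}{x}.$$
Taking $x=(e^{Jd}\sqrt n)^{1/2}$ gives
$$P_\infty(T>n)\le K\big(e^{2Jd}/n\big)^{1/4}. \tag{13}$$
When $2J<I$, the scale $e^{2Jd}$ is exponentially smaller than the optimal mean $e^{(J+I/2)d}$. The mean run length can then be a poor summary, as Mei [16] observed in other models, so we also consider the median.

**Theorem 3.** *(i) Let $2J<I$. If $E_\infty T_\gamma\ge\gamma$ and $D_L(T_\gamma)\sim d_L(\gamma)$, then $T_\gamma/E_\infty T_\gamma\to0$ in $P_\infty$-probability. No first-order optimal detector under Lorden's criterion has an asymptotically exponential run length.*

*(ii) Under the constraint $P_\infty(T\ge\gamma)\ge1/2$, the minimax delay is $(\log\gamma)/\min\{I,2J\}+O(1)$ for Lorden's criterion and $(\log\gamma)/I+O(1)$ for Pollak's.*

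*Proof.* In (i), Theorem 1 gives $e^{2JD_L}=\gamma^{2J/(J+I/2)+o(1)}=o(\gamma)$. Now apply (13).

In (ii), the constraint implies $E_\infty T\ge\gamma/2$, so the lower bounds follow from (8) and (13). Pollak's bound is attained by the detector in (11). For Lorden's, (12) and Doob's inequality give $E_\infty O_n\le K\sqrt n$. Apply (7) to $T(Id,d)$ with
$$n=\lfloor c\min\{e^{Id},e^{2Jd}\}\rfloor,\qquad m=\lceil8E_\infty O_n\rceil.$$
For small $c$ and large $d$, the right side of (7) is below $1/2$. ∎

The gap between the two criteria therefore does not depend on measuring false alarms by their mean.

### B. Average detection delay when the harvest is unchanged

On the boundary, the guarantee against an adversary competes with the ordinary delay $D_0$.

**Theorem 4.** *Let $0<a\le b$. There are detectors with $E_\infty T\ge\gamma$, $D_0\le(a+o(1))\log\gamma$ and $D_L\le(b+o(1))\log\gamma$ if and only if*
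$$Ia\ge1\qquad\text{and}\qquad Jb+Ia/2\ge1.$$

*Proof.* Necessity follows from (3) and the third inequality in (8).

For sufficiency, use $T(h,d)$ with $h=Ia\log\gamma+K$ and $d=b\log\gamma+K/I$, where $K$ is large. Propositions 1 and 2 give the claims about $D_L$ and $E_\infty T$.

To bound $D_0$, let $\tau$ be the number of slots needed for the post-change sum of $\xi_kZ_k$ to reach $h$. The test stops within this time. By Lemma 2, the mean number of samples used is at most $h/I+K$. Apply (12) from the change point, together with Doob's inequality. Conditionally on any history,
$$E[\tau\wedge n]\le h/I+K+2\sqrt{\operatorname{Var}(H)\,E[\tau\wedge n]}.$$
Hence $D_0\le h/I+K\sqrt h$. ∎

If $2J<I$, the two delays cannot both be first-order optimal. Keeping the ordinary delay at $(\log\gamma)/I$ lowers the guaranteed rate from $J+I/2$ to $2J$.

## VI. Performance Analysis with a Finite Battery

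So far the sampling rule has been the greedy rule (1). We now fix a capacity $1<C<\infty$, let
$$B_{k+1}=\min\{C,\ B_k-\xi_k+H_k\},$$
and allow *any* $\mathcal F_{k-1}$-measurable $\xi_k\in\{0,1\}$ that vanishes when $B_k\le1$. We assume that $P(H<\epsilon)>0$ for every $\epsilon>0$. Constants may now depend on $C$.

### A. The number of samples

Let $N_n(b)$ be the number of samples taken in $n$ slots by the greedy rule from charge $b$.

**Lemma 5.** *On every harvest path, any rule started from charge $b$ takes at most $N_n(b')+\lceil(b-b')^+\rceil$ samples in $n$ slots.*

*Proof.* Let $B$ be the battery of the given rule and $B'$ that of the greedy rule started from $b'$. Let $\Delta$ be the claimed bound minus the number of samples taken so far. We show by induction that $\Delta\ge0$ and $B'+\Delta\ge B$. Both hold initially. If $\Delta=0$ and the given rule samples, then $B'\ge B>1$, so the greedy rule samples too. Thus the integer $\Delta$ stays nonnegative. The second inequality survives sampling and harvesting. It survives truncation at $C$ because $\Delta\ge0$. ∎

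Put $u_n(b)=Ee^{-IN_n(b)}$. By Lemma 5, $u_n$ is nonincreasing and $u_n(C)\ge e^{-I\lceil C\rceil}u_n(0)$. By the Markov property, $u_n(0)$ is submultiplicative in $n$. Hence
$$J_C=-\lim_{n\to\infty}\frac1n\log u_n(0)=\sup_n\Big(-\frac1n\log u_n(0)\Big)>0.$$

We next construct the eigenfunction used in the usual exponential twisting of a Markov additive process [17]. With $\xi(b)=1_{(b>1)}$, let
$$\mathcal Lu(b)=e^{-I\xi(b)}\,Eu(\min\{C,b-\xi(b)+H\}),$$
so that $u_n=\mathcal L^n1$. For $0<\beta<1$ put
$$z_\beta=\sum_{n\ge0}\beta^ne^{J_Cn}u_n(0),\qquad\varphi_\beta=z_\beta^{-1}\sum_{n\ge0}\beta^ne^{J_Cn}u_n.$$
Then $1/(1-\beta)\le z_\beta<\infty$. The functions $\varphi_\beta$ are nonincreasing, take values in $[e^{-I\lceil C\rceil},1]$, and satisfy $\varphi_\beta=z_\beta^{-1}+\beta e^{J_C}\mathcal L\varphi_\beta$. Letting $\beta\uparrow1$, Helly's selection theorem and dominated convergence give a function $\varphi$ with the same bounds and
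$$\varphi=e^{J_C}\mathcal L\varphi.$$

### B. Minimax delay

**Theorem 5.** *Over all sampling rules and detectors, the minimax delay under either criterion is $(\log\gamma)/J_C+O(1)$. It is attained by greedy sampling and the CUSUM*
$$V_k=\big(V_{k-1}+\xi_k(Z_k-I)+J_C\big)^+,\qquad V_0=0,$$
*with threshold $\log\gamma+K$. Moreover, $J_C\to\min\{I,J\}$ as $C\to\infty$.*

*Proof.* Alongside the actual sensor, run a virtual greedy sensor $(B',\xi')$ on the same harvest. Put
$$\ell_k=J_C-I\xi'_k+\log\frac{\varphi(B'_{k+1})}{\varphi(B'_k)},\qquad L_n=\sum_{k\le n}(\xi_kZ_k+\ell_k).$$
Since $\varphi=e^{J_C}\mathcal L\varphi$, the factor $e^{\ell_k}$ is a conditional density for $H_k$ relative to its pre-change law. So $L$ is the log-likelihood ratio process of a scenario. By Lemma 5,
$$L_n-L_\nu\le\sum_{k=\nu+1}^n[\xi_k(Z_k-I)+J_C]+2I\lceil C\rceil. \tag{14}$$
For greedy sampling $\xi=\xi'$, and the two sides of (14) differ by at most a constant.

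*Achievability.* By Ville's inequality, under greedy sampling the sum in (14) ever reaches $J_Cd$ with $P_\infty$-probability at most $Ke^{-J_Cd}$. A union bound over starting points shows that the CUSUM with threshold $J_Cd$ has mean run length at least $ce^{J_Cd}$. Lemma 2(ii) bounds its delay by $d+K$ in every scenario.

*Converse.* We check the hypothesis of Lemma 4. Fix $0<\epsilon<J_C/I$. If $n$ successive harvests are all below $\epsilon$, the virtual sensor takes at most $C+\epsilon n$ samples in those slots. For a sufficiently large fixed $n$, the sum $\ell=\ell_{\nu+1}+\dots+\ell_{\nu+n}$ is then at least $2$. Conditioning on the harvests and applying Jensen's inequality to the samples gives
$$E_\infty[e^{(L_{\nu+n}-L_\nu)/2}\mid\mathcal F_\nu]\le E_\infty[e^{\ell/2}\mid\mathcal F_\nu]=1-\tfrac12E_\infty[(e^{\ell/2}-1)^2\mid\mathcal F_\nu]\le1-\tfrac12P(H<\epsilon)^n.$$
Iterating over blocks of $n$ slots gives a summable bound. Lemma 4 with $w_\nu=1_{(T>\nu)}$, together with (14), yields $\log E_\infty T\le J_CD_P+K$ for every sampling rule.

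*The limit.* Since $N_n(0)\le\min\{n,S_n\}$, we have $J_C\le\min\{I,J\}$. If $C\ge n+1$, the capacity does not affect $N_n(0)$, because a sensor whose battery fills samples in all the remaining slots. Then (12) gives $N_n(0)\ge\min_{0\le j\le n}(S_j+n-j)-2$, so
$$u_n(0)\le(n+1)\,e^{2I}e^{-n\min\{I,J\}}.$$
Hence $J_C\ge\min\{I,J\}-(2I+\log(n+1))/n$. Let $C$ and then $n$ tend to infinity. ∎

For large finite batteries, a surplus $\bar H>E_s$ is therefore not enough to approach the rate $I$. The exact condition is $Ee^{-I(H/E_s-1)}\le1$.

## VII. Numerical Results

For an exponential harvest, $J=\log(1+I\bar H)$. The table evaluates our formulas, in nats per slot, for a shift in the mean of a unit-variance Gaussian. A shift of $0.5$, as in [1], gives $I=0.125$, and a shift of $3$ gives $I=4.5$. The third column is the rate $I\min\{1,\bar H\}$ of the frozen CUSUM when the harvest is unaffected.

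| $I$ | $\bar H/E_s$ | Unaffected harvest | Lorden | Pollak | $\lim_{C\to\infty}J_C$ |
|---|---|---|---|---|---|
| 0.125 | 0.8 | 0.100 | 0.095 | 0.095 | 0.095 |
| 0.125 | 1.0 | 0.125 | 0.125 | 0.125 | 0.118 |
| 0.125 | 1.4 | 0.125 | 0.125 | 0.125 | 0.125 |
| 4.5 | 0.8 | 3.600 | 1.526 | 1.526 | 1.526 |
| 4.5 | 1.0 | 4.500 | 3.955 | 4.500 | 1.705 |
| 4.5 | 1.4 | 4.500 | 4.500 | 4.500 | 1.988 |

For the weak change with $\bar H=0.8E_s$, full control of the harvest lengthens the leading term of the delay by only about 5%, whereas it can disable the frozen test altogether. For the strong change the loss is substantial. At $\bar H=E_s$, the two criteria separate once $I$ exceeds approximately $2.51$.

## VIII. Conclusions

We determined, up to an additive constant, the delay that an energy harvesting sensor can guarantee when the change may alter its harvest arbitrarily. Under an energy deficit, the effective capacity of the harvest takes the place of its mean. At exact energy balance, the minimax rate can depend on the delay criterion and on whether false alarms are measured by their mean or their median. Our infinite-battery results keep the greedy sampling rule, and all our results assume a known i.i.d. harvest before the change. Identifying the bounded terms, and allowing an adversary who can foresee the samples, remain open.
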